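# On Integral Theorems and the Optimality of the Sin Function: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Walker showed that, among cyclic functions $\phi$ which generate an integral theorem, $\sin(x)/\pi$ minimizes the square integral of the kernel $\phi(x)/x$. We prove this by expanding a square. The cross term is the same for every $\phi$, by one application of the Riemann–Lebesgue lemma. The proof uses no infinite product, partial fraction expansion or calculus of variations. It dispenses with two of the original hypotheses and gives the exact excess of any other kernel over the minimum. We also prove the accompanying bias bound by integration by parts, on a larger class of functions.

## 1 Introduction

The Fourier integral theorem recovers a sufficiently regular function $m:\mathbb R^d\to\mathbb R$ as the limit, when $R\to\infty$, of

$$
m_{R,\phi}(y)=\int_{\mathbb R^d}\prod_{j=1}^d\frac{\phi(R(y_j-x_j))}{y_j-x_j}\,m(x)\,dx, \tag{1}
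$$

where $\phi(x)=\sin(x)/\pi$. The idea of putting other oscillating functions in place of the sine goes back at least to Hamilton [1843]. Ho and Walker [2021a] take $\phi$ to be a real *cyclic* function, meaning one of period $2\pi$, which is almost everywhere differentiable and satisfies

$$
\int_0^{2\pi}\phi(x)\,dx=0\qquad\text{and}\qquad\int_{\mathbb R}\frac{\phi(x)}{x}\,dx=1. \tag{2}
$$

When $m$ is a density, averaging the kernel in (1) over a sample of size $n$ gives an estimator with mean $m_{R,\phi}(y)$. For $d=1$ its variance is at most $R\|m\|_\infty J(\phi)/n$, where

$$
J(\phi)=\int_{\mathbb R}\left(\frac{\phi(x)}{x}\right)^2dx. \tag{3}
$$

The main result of Ho and Walker [2021a, Theorem 2] is that $\sin(x)/\pi$ is the minimizer of (3) under (2). Theirs is the only earlier proof we know. It folds the integrals onto one period and sums the two resulting series by means of Euler's product for the sine. It then solves an Euler–Lagrange equation and determines two multipliers.

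We prove instead the identity

$$
J(\phi)=\frac1\pi+\int_{\mathbb R}\left(\frac{\phi(x)}{x}-\frac{\sin x}{\pi x}\right)^2dx, \tag{4}
$$

from which minimality and uniqueness can be read off.

Two lines of earlier work are close to this argument. The first concerns the optimality of the sin kernel in mean integrated square error; see Davis [1977]. In particular, Chacón et al. [2007, Remark 2] observe that it has the least square integral among kernels whose Fourier transform equals one on $[-1,1]$. To use that observation here, one would need Plancherel's theorem and a proof that the transform of the non-integrable function $\phi(x)/x$ has this flat top.

The second concerns Lobachevsky-type formulas for integrals against a periodic function; see Jolany [2018] and Cai et al. [2022]. Our Lemma 1 is a special case of Theorem 2 of the latter paper, which is proved there by Poisson summation and the Dirichlet–Jordan test. We prove the case we need directly, by the standard Dirichlet kernel argument. Our contribution is the reduction of the optimization problem to this one cancellation.

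Section 2 states the bias bound. Section 3, which can be read independently of it, contains the whole proof of the main theorem. Section 4 is a short discussion, and the Appendix proves the results of Section 2.

Throughout, an integral with a factor $1/u$ is the limit of the integrals over $\varepsilon<|u|<L$ as $\varepsilon\to0$ and $L\to\infty$. In (1) we use products of such sets, with $u_j=y_j-x_j$. This agrees with the Lebesgue or improper integral whenever one of those exists.

## 2 Integral Theorems

We bound the bias in one dimension in Section 2.1 and pass to sums and products in Section 2.2. Here $\phi$ is any cyclic function which is integrable over a period and satisfies (2).

### 2.1 The univariate theorem revisited

For a differentiable function $f$, put $g_y(x)=(f(x)-f(y))/(x-y)$, with $g_y(y)=f'(y)$.

**Definition 1.** Let $K\ge1$ be an integer. We write $f\in\mathcal S^K$ if, for every $y$, the function $g_y$ is of class $C^K$, the functions $g_y,\dots,g_y^{(K-1)}$ tend to zero at $\pm\infty$, and $g_y^{(K)}$ is integrable.

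The class $\mathcal T^K(\mathbb R)$ of Ho and Walker [2021a,b] is contained in $\mathcal S^K$. Among its further requirements is that each $g_y$ be integrable, and this leaves only the constant functions. Indeed,

$$
\frac{f(z)-f(y)}{1+|x|}=\frac{x-y}{1+|x|}\,g_y(x)-\frac{x-z}{1+|x|}\,g_z(x),
$$

and the left side is integrable in $x$ only if $f(z)=f(y)$. We therefore work with $\mathcal S^K$, where the bound has content.

Let $\Phi_0=\phi$, and let $\Phi_{k+1}$ be the antiderivative of $\Phi_k$ with mean zero on $[0,2\pi]$. By induction from the first condition in (2), each $\Phi_k$ with $k\ge1$ is cyclic and continuous, hence bounded. For $\phi(x)=\sin(x)/\pi$ we have $\|\Phi_k\|_\infty=1/\pi$.

**Theorem 1.** *(a) If $f\in\mathcal S^K$, then for all $y\in\mathbb R$ and $R>0$,*

$$
|f_{R,\phi}(y)-f(y)|\le\frac{\|\Phi_K\|_\infty\,\|g_y^{(K)}\|_1}{R^K}.
$$

*(b) Suppose that $f\in C^{K+1}$, that $f,\dots,f^{(K-1)}$ are bounded, and that $f^{(K+1)}$ is integrable. Then $f\in\mathcal S^K$, and $\|g_y^{(K)}\|_1\le\|f^{(K+1)}\|_1/K$ for every $y$.*

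Part (b) makes the bound uniform in $y$, and it covers the Gaussian and Cauchy densities for every $K$. The proof, given in the Appendix, integrates by parts against periodic antiderivatives. This is the classical device behind the Euler–Maclaurin formula.

### 2.2 The multivariate theorem

**Corollary 1.** *Let $m_j\in\mathcal S^{K_j}$ for $1\le j\le d$, and let $K=\min_jK_j$. Denote by $B_j$ the numerator in Theorem 1(a) for the function $m_j$, the order $K_j$ and the point $y_j$. For $R\ge1$ we have $|m_{R,\phi}(y)-m(y)|\le\bar C/R^K$, where*

$$
\bar C=\begin{cases}\sum_jB_j&\text{if } m(x)=\sum_jm_j(x_j),\\[3pt]
\prod_j\big(|m_j(y_j)|+B_j\big)-\prod_j|m_j(y_j)|&\text{if } m(x)=\prod_jm_j(x_j).\end{cases}
$$

This contains Theorem 1 and Corollary 1 of Ho and Walker [2021a], including the universality of their constants, because $\bar C=0$ on their class. On $\mathcal S^K$ the constant must depend on $m$, as multiplying $m$ by a scalar shows.

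## 3 Optimal Functions

We now take $d=1$ and minimize (3). Two textbook facts are used; see Stein and Shakarchi [2003]. The first is Dirichlet's integral $\int_{\mathbb R}(\sin x)/x\,dx=\pi$, which says that $\sin(x)/\pi$ is correctly normalized in (2). The second is the Riemann–Lebesgue lemma: if $w$ is integrable on $(0,1)$, then $\int_0^1w(t)\sin(Lt)\,dt\to0$ as $L\to\infty$.

### 3.1 The sin function

Integration against a cyclic function does not distinguish $1/x$ from $(\sin x)/x^2$.

**Lemma 1.** *Let $\phi$ be cyclic and integrable over a period, and let $L_N=(2N+1)\pi$. Then*

$$
\lim_{N\to\infty}\int_{-L_N}^{L_N}\phi(x)\left(\frac1x-\frac{\sin x}{x^2}\right)dx=0. \tag{5}
$$

*Proof.* An integration by parts and a geometric sum give, respectively,

$$
\frac1x-\frac{\sin x}{x^2}=\int_0^1(1-t)\sin(tx)\,dt,\qquad
\sum_{k=-N}^{N}\sin\big(t(x+2\pi k)\big)=\sin(tx)\,\frac{\sin(L_Nt)}{\sin(\pi t)}.
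$$

So, on cutting $[-L_N,L_N]$ into its $2N+1$ periods, the integral in (5) becomes

$$
\int_0^1w(t)\sin(L_Nt)\,dt,\qquad\text{where}\quad w(t)=\frac{1-t}{\sin(\pi t)}\int_{-\pi}^{\pi}\phi(x)\sin(tx)\,dx.
$$

The function $w$ is bounded on $(0,1)$, since $|\sin(tx)|\le\pi t$ for $|x|\le\pi$ and $\sin(\pi t)\ge2t(1-t)$. The Riemann–Lebesgue lemma gives (5). ∎

**Theorem 2.** *Let $\phi$ be a measurable cyclic function with $\int_{\mathbb R}\phi(x)/x\,dx=1$. Then $J(\phi)\ge1/\pi$, with equality if and only if $\phi(x)=\sin(x)/\pi$ almost everywhere. In particular, $\sin(x)/\pi$ is the unique minimizer of (3) subject to (2), up to null sets.*

The exception for null sets is unavoidable, since changing $\phi$ at one point of each period affects neither (2) nor (3). A continuous minimizer equals $\sin(x)/\pi$ everywhere.

*Proof.* We may assume that $J(\phi)<\infty$. Then $\kappa(x)=\phi(x)/x$ lies in $L^2(\mathbb R)$, so both $\kappa$ and $\phi$ are locally integrable. Put $s(x)=\sin(x)/(\pi x)$, which also lies in $L^2(\mathbb R)$. By Lemma 1,

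$$
\int_{\mathbb R}\kappa s=\frac1\pi\int_{\mathbb R}\phi(x)\,\frac{\sin x}{x^2}\,dx=\frac1\pi\int_{\mathbb R}\frac{\phi(x)}{x}\,dx=\frac1\pi .
$$

The function $\sin(x)/\pi$ satisfies (2), so the same calculation gives $\int_{\mathbb R}s^2=1/\pi$. Hence

$$
\int_{\mathbb R}(\kappa-s)^2=J(\phi)-\frac2\pi+\frac1\pi=J(\phi)-\frac1\pi .
$$

This is (4), and the theorem follows. ∎

### 3.2 Comparison with the variational approach

Ho and Walker [2021a] begin by evaluating the series

$$
\alpha(x)=\lim_{N\to\infty}\sum_{|k|\le N}\frac1{x+2\pi k}=\frac12\cot\frac x2,\qquad
\beta(x)=\sum_{k\in\mathbb Z}\frac1{(x+2\pi k)^2}=\frac1{4\sin^2(x/2)},
$$

where we have corrected the constant in their formula for $\beta$. Lemma 1 amounts to the single relation $\alpha(x)=\beta(x)\sin x$, obtained without evaluating either series. Their next step, the Euler–Lagrange equation, identifies a stationary point, and a convexity argument must be added to see that this point is the minimum. Identity (4) settles both matters at once.

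A reader who prefers to take the two series as known can still omit the variational step. Suppose $J(\phi)<\infty$. After the term $k=0$ is removed, the series for $\alpha$ converges uniformly on $[-\pi,\pi]$, and the series for $\beta$ has positive terms. We may therefore fold both integrals onto a period, as Ho and Walker do. The Cauchy–Schwarz inequality then gives

$$
1=\left(\int_{-\pi}^{\pi}\frac{\phi(x)}{2\sin(x/2)}\,\cos\frac x2\,dx\right)^2\le\int_{-\pi}^{\pi}\phi^2(x)\beta(x)\,dx\int_{-\pi}^{\pi}\cos^2\frac x2\,dx=\pi J(\phi).
$$

Equality holds exactly when $\phi$ is proportional to $\sin(x/2)\cos(x/2)$ almost everywhere.

## 4 Discussion

The sin kernel is optimal because it is orthogonal to its difference from every other normalized, square integrable kernel $\phi(x)/x$ with $\phi$ cyclic. Neither the differentiability of $\phi$ nor the mean zero condition enters the proof. The mean zero condition serves the bias bound, where it keeps the antiderivatives $\Phi_k$ bounded.

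Identity (4) also gives stability. If $J(\phi)\le1/\pi+\delta$, then $\phi(x)/x$ lies within $\sqrt\delta$ of the sin kernel in $L^2(\mathbb R)$. Ho and Walker also compute optimal functions when (3) is weighted by a density. That is a separate problem, which we have not treated.

## 5 Appendix

### 5.1 Proof of Theorem 1

(a) Substitute $u=y-x$ in (1) and use $f(y-u)=f(y)-u\,g_y(y-u)$. By the second condition in (2),

$$
f_{R,\phi}(y)-f(y)=-\lim_{L\to\infty}I_0(L),\qquad\text{where}\quad I_k(L)=\int_{-L}^{L}\Phi_k(Ru)\,g_y^{(k)}(y-u)\,du,
$$

provided the limit exists. For $0\le k<K$, integration by parts gives

$$
I_k(L)=\frac1R\Big[\Phi_{k+1}(Ru)\,g_y^{(k)}(y-u)\Big]_{u=-L}^{u=L}+\frac1R\,I_{k+1}(L).
$$

The boundary term tends to zero, because $\Phi_{k+1}$ is bounded and $g_y^{(k)}$ vanishes at infinity. The integral $I_K(L)$ converges absolutely as $L\to\infty$. So the limit exists, and

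$$
f_{R,\phi}(y)-f(y)=-\frac1{R^K}\int_{\mathbb R}\Phi_K(Ru)\,g_y^{(K)}(y-u)\,du.
$$

Taking absolute values proves (a).

(b) From $g_y(x)=\int_0^1f'(y+t(x-y))\,dt$ we see that $g_y\in C^K$ and that

$$
\|g_y^{(K)}\|_1\le\int_0^1t^K\int_{\mathbb R}\big|f^{(K+1)}(y+t(x-y))\big|\,dx\,dt=\frac{\|f^{(K+1)}\|_1}{K}.
$$

For $k<K$, Leibniz's rule applied to $(f(x)-f(y))(x-y)^{-1}$ shows that $g_y^{(k)}(x)=O(1/|x|)$ as $|x|\to\infty$. Thus $f\in\mathcal S^K$. ∎

### 5.2 Proof of Corollary 1

Put $e_j=(m_j)_{R,\phi}(y_j)-m_j(y_j)$. Theorem 1 gives $|e_j|\le B_j/R^K$ for $R\ge1$. The truncated integrals defining (1) split into univariate ones, and each univariate kernel has integral one.

When $m$ is a sum, the error is therefore $\sum_je_j$, and the bound follows. When $m$ is a product, the error is

$$
\prod_j\big(m_j(y_j)+e_j\big)-\prod_jm_j(y_j).
$$

Every term in the expansion of this difference contains at least one factor $e_j$. Bounding one such factor by $B_j/R^K$, and any other factor $e_i$ by $B_i$, gives the stated constant. ∎
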